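# Where Exact Dictionary Learning Ends: A Sharp Sparsity Threshold and the Minimax Rate Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $\mu$-incoherent dictionary in $\mathbb R^n$ from $N$ noiseless $k$-sparse samples and a warm start. The NOODL algorithm of Rambhatla, Li and Haupt (2019) has a geometric convergence guarantee for $k=O(\sqrt n/(\mu\log n))$, and its authors suggest that this range can be extended. We determine how far it can be extended in their model, by any algorithm. Geometric convergence is possible for $k\le \sqrt n/\mu-O(1)$ and impossible for $k\ge\sqrt n/\mu+5$. From there up to sparsity of order $n/(\mu^2\log n)$, the minimax column error for polynomial $N$ is
$$\Theta\Big(\sqrt{(k^2\mu^2/n+\log n)/N}\Big),$$
although the data contain no noise. The lower bound holds even if all supports and signs are revealed. The cause is a subspace shared by the spans of the active atoms, along which the other atoms act as noise. We also construct overcomplete dictionaries for which the relative Frobenius errors of both the dictionary and the coefficients are $\Omega(k/\sqrt{nN})$.

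## 1 Introduction

In dictionary learning (DL), we observe independent samples
$$y_{(j)}=A^*x^*_{(j)},\qquad \|x^*_{(j)}\|_0\le k,\qquad j=1,\dots,N,\tag{1}$$
and estimate the dictionary $A^*\in\mathbb R^{n\times m}$ and the sparse coefficients. Since (1) has no noise, one may hope to reach error $\epsilon$ with a number of samples that grows like $\log(1/\epsilon)$.

Rambhatla et al. (2019) give such a guarantee in the model of Arora et al. (2015). In that model the dictionary is incoherent and has bounded norm, and the supports are roughly uniform on singletons and pairs. Their theorem requires $k=O(\sqrt n/(\mu\log n))$. Their experiments succeed well above $\sqrt n$, and they list a better sparsity bound as future work.

There is reason to expect one. Thresholding finds the signed support in this model up to $k\approx n/(\mu^2\log n)$. The classical $\sqrt n$ barrier concerns worst-case coefficient vectors, so it does not by itself limit the estimation of a dictionary from random ones. We show that geometric convergence nevertheless ends at $\sqrt n/\mu$, and we find the rate that replaces it.

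### 1.1 Summary of Our Contributions

- **A threshold sharp to an additive constant.** For $k\le\sqrt n/\mu-O(1)$, the error can be halved with every $O(m\log n)$ samples. For $k\ge\sqrt n/\mu+5$, every algorithm needs $\Omega(\epsilon^{-2})$ samples.

- **The minimax rate above the threshold.** We prove upper and lower bounds that agree up to constants, up to nearly linear sparsity.

- **A lower bound for both factors.** For an explicit overcomplete family with $\mu=O(1)$, neither factor can be estimated to relative Frobenius error $o(k/\sqrt{nN})$. The family starts at $k\le4\sqrt n$.

- **An obstruction other than ambiguous coefficients.** Near the threshold, any $k$ columns of our hard dictionaries are linearly independent. If the dictionary were known, thresholding and least squares would recover the coefficients exactly with high probability.

### 1.2 Related Works

Agarwal et al. (2014) and Arora et al. (2015) proved local geometric convergence of alternating methods below sparsity $\sqrt n/\mu$, the latter up to a bias. NOODL is designed to remove that bias. Gribonval et al. (2015) obtain sample sizes independent of the target accuracy in the noiseless case, under a coherence condition.

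Above $\sqrt n$, Schnass (2018) obtains error $\tilde O(\sqrt{m/N})$ for uniformly random supports. Ruetz and Schnass (2023) treat non-uniform supports drawn by rejective sampling, with batches that grow as the inverse square of the target accuracy. They observe that ill-conditioned supports limit the precision of their algorithms. These works give no lower bound for arbitrary estimators.

The closest lower bounds are those of Jung et al. (2016), who also reveal the supports to the estimator. Their bounds vanish with the noise variance. Awasthi and Vijayaraghavan (2018) show that arbitrary supports can make a dictionary non-identifiable, and Peng (2026) proves minimax bounds caused by nearly colliding atoms. Our instances are noiseless and incoherent, and can be learned to any inverse polynomial accuracy.

Uniqueness proofs such as that of Hillar and Sommer (2015) identify an atom by intersecting the spans in which it takes part. We make this intersection large and measure the statistical cost. Our constructions draw on Dirac combs (Donoho and Stark, 1989), regular simplices in incoherent frames (Fickus et al., 2018), and graphs of polynomials (DeVore, 2007). The testing arguments are those of Le Cam and Assouad; see Tsybakov (2009).

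**Table 1:** Column error from $N$ noiseless samples, for polynomial $N$.

| Result | Supports | Sparsity | Error |
|---|---|---|---|
| NOODL | class $\mathcal D$ | $O(\sqrt n/(\mu\log n))$ | $\exp(-\tilde\Omega(N/(mk^2)))$ |
| Schnass (2018) | uniform | $O(n/(\mu^2\log n))$ | $\tilde O(\sqrt{m/N})$ |
| Theorem 1(a) | class $\mathcal D$ | at most $\sqrt n/\mu-O(1)$ | $\exp(-\Omega(N/(m\log n)))$ |
| Theorem 1(b) | class $\mathcal D$ | $\sqrt n/\mu+5$ to $O(n/(\mu^2\log n))$ | $\Theta(\sqrt{(k^2\mu^2/n+\log n)/N})$ |

**Notation.** $A_i$ is column $i$ of $A$, and $A_S$ consists of the columns in $S$. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Put
$$M=\mu/\sqrt n,\qquad \kappa=kM.$$
For $D$ a power of two, $H_D$ is the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, has entries $\pm D^{-1/2}$, and has trace zero when $D\ge2$. The positive constants $c$ and $K$ depend only on the model constants $B,L,C,\varsigma$ of Section 3, and may change between lines.

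## 2 Algorithm

The upper bounds are attained by Algorithm 1. For a failure probability $\delta$ and a large constant $K_1$, set
$$\ell=\log\frac{6mN}{\delta},\qquad p_0=\lceil K_1m\ell\rceil,\qquad \lambda=\Big(\frac{600BL}{C}\Big)^2\frac km .$$

> **Algorithm 1: Truncated residual means**
>
> **Input:** a warm start $A=A^{(0)}$ and $N\ge4p_0$ samples.
>
> Form $\lfloor N/(2p_0)\rfloor$ disjoint batches of size $p_0$. Follow them with fresh batches of sizes $p_0,2p_0,4p_0,\dots$, up to the largest such size not exceeding $N/4$. For each batch:
>
> **Predict.** For each sample, let $\hat S_j=\{i:|\langle A_i,y_{(j)}\rangle|\ge C/2\}$. Let $Q_j$ be the orthogonal projector onto the eigenspaces of $A_{\hat S_j}A_{\hat S_j}^\top$ with eigenvalue at most $\lambda$.
>
> **Learn.** With $P_i=I-A_iA_i^\top$, set $\tilde A_i=A_i+\Delta_i$, where
> $$\Delta_i=\frac{\sum_{j:\,i\in\hat S_j}\operatorname{sign}\langle A_i,y_{(j)}\rangle\;P_iQ_jP_i\,y_{(j)}}{\sum_{j:\,i\in\hat S_j}|\langle A_i,y_{(j)}\rangle|}.$$
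> Take $\Delta_i=0$ if the sums are empty.
>
> **Project.** Let $\bar A$ minimize $\max_i\|\bar A_i-\tilde A_i\|$ subject to $\|\bar A\|\le B$. Replace $A$ by $\bar A$ with normalized columns.

The update is a variant of the residual means of Schnass (2018). Projecting out the current column and using a convex projection both appear in Arora et al. (2015). Here the projection is a semidefinite program.

The new ingredient is the truncation at $\lambda\asymp k/m$. It leaves in the residual those directions that the active atoms span only weakly. In our hard instances, these are the directions that carry the missing information.

## 3 Main Result

We first state the model with its constants made explicit.

**Definition 1 (Closeness).** A matrix $A$ with unit columns is *$(\epsilon,2)$-close* to $A^*$ if $\max_i\|A_i-A_i^*\|\le\epsilon$ and $\|A-A^*\|\le2\|A^*\|$.

The warm start fixes the order and signs of the columns, so we omit permutations.

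**Definition 2 (Class $\mathcal D$).** The support $S$ of $x^*$ has size at most $k$. For $i\ne j$, the probabilities $q_i=\Pr[i\in S]$ and $q_{ij}=\Pr[i,j\in S]$ satisfy
$$\frac{k}{Lm}\le q_i\le\frac{Lk}m,\qquad \frac{k^2}{Lm^2}\le q_{ij}\le\frac{Lk^2}{m^2}.$$
Given $S$, the entries of $x_S^*$ are pairwise independent, with mean zero, variance one and magnitude at least $C$. Moreover, $\mathbf E[e^{\langle v,x_S^*\rangle}\mid S]\le e^{\varsigma^2\|v\|^2/2}$ for all $v$.

We thus read "sub-Gaussian" as a property of the vector, which is how Lemma 1 of Rambhatla et al. (2019) uses it. Our lower bounds have bounded i.i.d. values, so they also hold under the entrywise reading.

The assumptions are as follows.

- **A.1** $A^*$ has $m\ge n$ unit columns, $\|A^*\|\le B$, and $|\langle A_i^*,A_j^*\rangle|\le\mu/\sqrt n$ for $i\neq j$, where $\mu\ge1$. In particular, $m\le B^2n$.
- **A.2** The law of the coefficients belongs to $\mathcal D$.
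- **A.3** The algorithm is given an $A^{(0)}$ that is $(\epsilon_0,2)$-close to $A^*$.

Let $\mathcal E_N$ be the infimum of all $\epsilon$ for which some algorithm achieves $\max_i\|\hat A_i-A_i^*\|\le\epsilon$, with probability at least $1-1/n$, on every instance satisfying A.1–A.3.

**Theorem 1 (Main Result).** *Fix $B,L,\varsigma\ge2$ and $0<C\le1/2$. Let $n$ be large, and suppose that*
$$\frac1{\log^2n}\le\epsilon_0\le\frac{c}{\sqrt{\log n}},\qquad 2\le k\le\frac{cn}{\mu^2\log n},\qquad Kn\log^2n\le N\le n^{10}.$$

*(a) If $k\le\sqrt n/\mu-K$, then $\mathcal E_N\le\exp(-cN/(n\log n))$.*

*(b) If $k\ge\sqrt n/\mu+5$, then*
$$c\sqrt{\frac{k^2\mu^2/n+\log n}{N}}\ \le\ \mathcal E_N\ \le\ K\sqrt{\frac{k^2\mu^2/n+\log n}{N}}.$$

*The lower bound does not require $N\le n^{10}$. It holds even if the algorithm knows the law of the coefficients and the signed support of every sample.*

The range of $\epsilon_0$ includes the radius of order $1/\log n$ used by NOODL. The hard instance in Theorem 1 is square and has one uncertain column. The next theorem shows that the phenomenon also occurs for overcomplete dictionaries, on average over all columns, and for the coefficients. Let $X^*\in\mathbb R^{m\times N}$ be the coefficient matrix.

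**Theorem 2 (Both factors).** *Fix an integer $r\ge2$, and let $\mu=2r$, $L=4r$, $B=\varsigma=2$ and $C=1/2$. Let $s\ge8$ be a prime power, and let $d\geq1$ be a power of two with $2d\le s^{r-1}$. Put*
$$n=ds(s+1),\qquad m=2ds^2,\qquad k=4ds.$$
*Let $N\ge Kn\log n$ and $\epsilon_0=k/\sqrt{nN}$. For any estimators $\hat A$ and $\hat X$, each of the following holds with probability at least $1/4$ on some instance satisfying A.1–A.3:*
$$\frac{\|\hat A-A^*\|_F^2}{m}\ge\frac{ck^2}{nN},\qquad\qquad \frac{\|\hat X-X^*\|_F^2}{Nk}\ge\frac{ck^2}{nN}.$$
*The estimators may use the side information of Theorem 1.*

As $d$ varies, $k$ ranges from at most $4\sqrt n$ to order $n^{r/(r+1)}$.

Our upper bounds follow from a guarantee that adapts to the instance. Let $d^*$ be the largest number of eigenvalues of $A_S^{*\top}A_S^*$ below $4\lambda$, over supports $S$ of positive probability. Put $\nu=0$ if $d^*=0$, and $\nu=d^*+\ell$ otherwise.

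**Theorem 3 (Upper bound).** *Assume A.1–A.3, $k\le cn/(\mu^2\ell)$, $\epsilon_0\le c/\sqrt\ell$ and $N\ge4p_0$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\max_i\|\hat A_i-A_i^*\|\le 2^{-N/(2p_0)}\epsilon_0+K\sqrt{\nu/N}.$$

When $d^*=0$, the coefficients converge geometrically too. Indeed, once the column error $\epsilon$ is at most $\sqrt{\lambda/k}$, the least singular value of $\hat A_S$ is at least $\sqrt\lambda$. Least squares on the recovered support then has error at most $\sqrt{k/\lambda}\,\epsilon\|x^*\|$.

## 4 Hard Instances

In all hard instances, the non-zero values are independent of $S$ and i.i.d. with density
$$f(t)=2\cos^2\!\big(2\pi(|t|-a_0)\big)\,\mathbf 1\{\,||t|-a_0|\le1/4\,\}.\tag{2}$$
Here $a_0\in[0.96,1]$ is chosen to make the variance one. All magnitudes lie in $[0.7,1.25]$, so the conditions on the values hold with $C=1/2$ and $\varsigma=2$.

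**Definition 3 (Hidden subspace).** Fix a dictionary $A$, a support law and $\rho\ge1$. A subspace $U$ is *$\rho$-hidden from column $i$* if, for every $S\ni i$ of positive probability, each $u\in U$ can be written as
$$u=A_Sv\quad\text{with}\quad\|v\|^2\le\rho\,\frac mk\,\|u\|^2.$$

A movement of $A_i$ along $U$ can then be absorbed by a small change in the coefficients. Informally, the active atoms supply noise of variance about $k/m$ in each hidden direction. Column $i$ appears in about $Nk/m$ samples, so each direction costs $1/N$ in squared error. Incoherence leaves room for about $\kappa^2$ such directions.

**A first example.** Let $s=2^a$, and index the $n=s^2$ coordinates by $\mathbb F_2^{2a}$. Take as atoms the $n$ spikes and the $n-1$ non-constant Walsh functions $\chi_\xi/s$. Draw a uniform $a$-dimensional subspace $V$ and a uniform shift $t$. Activate the spikes in $t+V$ and the Walsh functions in $V^\perp\setminus\{0\}$.

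Then $k=2\sqrt n-1$, and all $q_i$ and $q_{ij}$ are within a factor $1+o(1)$ of their values for uniform supports. However, Poisson summation gives
$$\chi_0/s=\mathbf 1_{t+V}-\sum_{\xi\in V^\perp\setminus\{0\}}\chi_\xi(t)\,\chi_\xi/s .$$
So the constant vectors are 2-hidden from every column. The next two constructions reach the sharp threshold and the optimal dimension.

**Construction I.** Let $m=n\ge100$ and $1/M+5\le k\le n/(4\mu^2)$. Let $D$ be the largest power of two not exceeding $\max\{1,\kappa^2/16\}$, and set
$$b=\Big\lfloor\frac{k-1}D\Big\rfloor,\qquad h=\Big\lceil\frac{n-1}{Db}\Big\rceil.$$
Divide $[n-1]$ as evenly as possible into groups indexed by $[h]\times[D]$. For $\beta\in[h]$, *block* $\beta$ is the union of the groups with first index $\beta$. Let the columns of $E$ be the normalized indicators of the groups, and define
$$G=I-E\Big(\big(I_h-\tfrac1h\mathbf 1\mathbf 1^\top\big)\otimes H_D\Big)E^\top.\tag{3}$$
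Its eigenvalues lie in $\{0,1,2\}$. The atoms $A_1,\dots,A_{n-1}$ are the normalized columns of $G^{1/2}$, placed in the first $n-1$ coordinates. The last atom is $A_n=e_n$.

With probability $k/n$, the support is $\{n\}$ together with a uniformly chosen block. Otherwise it is a uniform $k$-subset of $[n-1]$.

**Construction II.** Take the parameters of Theorem 2. Choose distinct polynomials $g_1,\dots,g_{2d}$ in the $\mathbb F_s$-span of $t^2,\dots,t^r$. Let $w_1,\dots,w_{2d}$ be the columns of $[\,I_d\ \ H_d\,]$.

To an index $i=(l,\alpha,\beta)\in[2d]\times\mathbb F_s^2$, associate
$$\pi_i(t)=g_l(t)+\alpha t+\beta,\qquad \Gamma_i=\mathbf 1_{\operatorname{graph}(\pi_i)}-\tfrac1s\mathbf 1\in\mathbb R^{\mathbb F_s^2}.$$
Each $\Gamma_i$ lies in the $s(s-1)$-dimensional space $\mathcal V$ of functions that sum to zero on every vertical line. Define
$$A_i=s^{-1/2}\big(\Gamma_i\otimes w_l,\ e_{(l,\alpha)}\big)\in(\mathcal V\otimes\mathbb R^d)\oplus\mathbb R^{2ds}\cong\mathbb R^n.\tag{4}$$
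For a point $(t,t')\in\mathbb F_s^2$, let $S(t,t')=\{i:\pi_i(t)=t'\}$, a set of size $k/2$. The support is the union of $S(t,t')$, for a uniform point, with an independent uniform $(k/2)$-subset of $[m]$.

**Consequence for alternating minimization.** In Construction I, moving $A_n$ along its hidden subspace changes none of the spans $\operatorname{span}(A_S)$. The warm start therefore fits every sample exactly on the true support, although it is not the true dictionary. If the inner loop of NOODL reaches this least-squares fit, the dictionary gradient is zero. This is why Algorithm 1 truncates the fit.

## 5 Future Work

Our lower bounds are worst-case statements about the model, and use values with a smooth density. They do not conflict with the experiments of Rambhatla et al. (2019), which use Gaussian dictionaries and $\pm1$ values. They show that an explanation of those experiments needs a further assumption.

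We do not know how the threshold changes if inclusion probabilities are controlled on larger sets than pairs. We have not shown that NOODL itself reaches the threshold, or that the coefficient bound in Theorem 2 is tight. It also remains open whether a neurally plausible rule attains the rate in Theorem 1(b).

## 6 Conclusions

In the model used to analyze NOODL, the sparsity range for geometric convergence can be enlarged by a logarithmic factor and no more. Beyond $\sqrt n/\mu$, the spans of the active atoms can share a subspace of dimension about $k^2\mu^2/n$. Noiseless DL then has the rate of a noisy estimation problem of that dimension.

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $M$, $\kappa$ | $\mu/\sqrt n$ and $k\mu/\sqrt n$ |
| $U$, $d$, $\Pi_U$ | a hidden subspace, its dimension and its orthogonal projector |
| $\mathbb P_A$ | the law of $(\operatorname{sign}(x^*),Ax^*)$ |
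| $\operatorname{Hel}(P,Q)$ | the Hellinger distance $\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}$ |
| $\ell$, $p_0$, $\lambda$ | the parameters of Algorithm 1 |
| $d^*$, $\nu$ | the quantities defined before Theorem 3 |

## B Proof of Theorems 1–3

### Overview

Step I turns a hidden subspace into a lower bound. Step II verifies the two constructions, and Step III analyzes one iteration of Algorithm 1. Step IV combines these results. The lemmas are proved in Appendix C and two intermediate claims in Appendix D. The standard results S.1–S.5 are stated in Appendix E.

### Step I: A hidden subspace limits every estimator

In this step the values have density (2), and the support law is fixed and satisfies Definition 2.

**Lemma 1 (Moving one column).** *Suppose that $U$ is $\rho$-hidden from column $i$ of $A$, and that $A_i=a/\|a\|$. Let $u\in U$ satisfy $\|a+u\|\ge1/2$. Obtain $A'$ by replacing $A_i$ with $(a+u)/\|a+u\|$. Then*
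$$\operatorname{Hel}(\mathbb P_A,\mathbb P_{A'})\le100\sqrt{L\rho}\,\|u\|.$$

Now fix a set of columns $\mathcal I$, an orthonormal basis $u_1,\dots,u_d$ of $U$, and $\gamma>0$. For $\omega\in\{\pm1\}^{\mathcal I\times[d]}$, define
$$\theta_i=\gamma\sum_{a=1}^d\omega_{ia}u_a,\qquad A_i^\omega=\frac{A_i+\theta_i}{\|A_i+\theta_i\|}\quad(i\in\mathcal I),\tag{5}$$
and leave the other columns unchanged.

**Lemma 2 (Lower bound on a cube).** *Suppose that $\|\Pi_UA_i\|\le1/2$ for $i\in\mathcal I$, that $\gamma\sqrt d\le1/2$, and that $\gamma\le(2\cdot10^4\sqrt{L\rho N})^{-1}$. Let $\mathcal G$ contain at least $99\%$ of the sign patterns. Assume that, for $\omega\in\mathcal G$, the subspace $U$ is $\rho$-hidden from each column $i\in\mathcal I$ of $A^\omega$.*

*Then, for every estimator, there is an $\omega\in\mathcal G$ under which, with probability at least $0.3$,*
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\|\hat A_i-A_i^\omega\|^2\ge\frac{\gamma^2d}{36}.$$

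### Step II: The constructions satisfy the model

**Lemma 3 (Construction I).** *The support law satisfies Definition 2 with $L=2$. There is a subspace $U\perp e_n$, of dimension $\max\{1,\kappa^2/64\}\le d\le\kappa^2$, with the following properties. For $\theta\in U$, let $A^\theta$ be $A$ with its last column replaced by $(e_n+\theta)/\|e_n+\theta\|$.*

1. *$U$ is 2-hidden from column $n$ of $A^\theta$.*
2. *If $\|\theta\|\le1/4$ and $\max_{j<n}|\langle\theta,A_j\rangle|\le n^{-1/2}$, then $A^\theta$ satisfies A.1 with $B=2$, and $A$ is $(\|\theta\|,2)$-close to it.*
3. *If $\kappa^2<32$, any $k$ columns of $A^\theta$ are linearly independent.*

**Lemma 4 (Construction II).** *The support law satisfies Definition 2 with $L=4r$. There is a $d$-dimensional subspace $U$, with $\|\Pi_UA_i\|\le1/2$ for all $i$, for which the following holds. In (5), take $\mathcal I=[m]$ and $\gamma=c/\sqrt N$, where $N\ge n\log n$ and $c$ is small. Then, for at least $99\%$ of the patterns $\omega$:*

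1. *$U$ is 9-hidden from every column of $A^\omega$.*
2. *$A^\omega$ satisfies A.1 with $\mu=2r$ and $B=2$, and $A$ is $(2\gamma\sqrt d,2)$-close to it.*

### Step III: One iteration makes progress

**Lemma 5 (Contraction).** *Assume A.1, A.2 and $k\le cn/(\mu^2\ell)$. Let $A$ have unit columns, norm at most $3B$, and column error at most $\epsilon\le c/\sqrt\ell$. Apply one iteration of Algorithm 1 with $p\ge p_0$ fresh samples. With probability at least $1-6mpe^{-\ell}$, the new iterate has norm at most $3B$ and column error at most*
$$\epsilon/2+K\sqrt{\nu/p}\ \le\ c/\sqrt\ell .$$
*The constant $c$ is the same in all three places.*

### Step IV: Combine the results

**Proof of Theorem 3.** By A.3, $\|A^{(0)}\|\le3B$. Lemma 5 therefore applies inductively. The batches use at most $N$ samples, so the total failure probability is at most $6mNe^{-\ell}=\delta$.

There are at least $N/(2p_0)$ batches. The last has size greater than $N/8$, and the batch $a$ steps before it has size greater than $2^{-a}N/8$. Hence the final error is at most
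$$2^{-N/(2p_0)}\epsilon_0+K\sum_{a\ge0}2^{-a}\sqrt{8\cdot2^a\nu/N}.$$
The series is at most $10\sqrt{\nu/N}$. ∎

**Proof of Theorem 1.** *Upper bounds.* Apply Theorem 3 with $\delta=1/n$. Then $\ell=\Theta(\log n)$ and $p_0=\Theta(n\log n)$.

In case (a), Gershgorin's theorem shows that every eigenvalue of $A_S^{*\top}A_S^*$ is at least $1-kM\ge KM$. Also $k/m\le1/(\mu\sqrt n)\le M$. For large $K$ we thus have $KM\ge4\lambda$, so $d^*=0$.

In case (b), we have $4\lambda\le1/2$ for large $n$. Each eigenvalue below $4\lambda$ then contributes at least $1/4$ to $\|A_S^{*\top}A_S^*-I\|_F^2\le\kappa^2$. So $d^*\le4\kappa^2$. Finally, $2^{-N/(2p_0)}\le N^{-1/2}$ in the stated range of $N$.

*The lower bound $c\kappa/\sqrt N$.* Use Construction I with $A^{(0)}=A$. In (5), take $\mathcal I=\{n\}$ and $\gamma=c/\sqrt N$. Since $\kappa\le\sqrt n/\log n$,
$$\|\theta_n\|=\gamma\sqrt d\le\kappa/\sqrt N\le1/\log^2n\le\epsilon_0.$$
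For uniform $\omega$, Hoeffding's inequality gives
$$\Pr\Big[\max_{j<n}|\langle\theta_n,A_j\rangle|>n^{-1/2}\Big]\le2n\,e^{-N/(2c^2n)}\le0.01.$$
By Lemma 3, all other patterns give instances satisfying A.1–A.3. By Lemma 2, on one of them the error is at least $\gamma\sqrt d/6\ge\gamma\kappa/48$ with probability at least $0.3$.

*The lower bound $c\sqrt{(\log n)/N}$.* Choose $\theta\in U$ with $\|\theta\|^2=c(\log n)/N\le1/n$. By Lemma 3, both $A$ and $A^\theta$ give valid instances with warm start $A$. By Claim 1, their last columns are at least $\|\theta\|/3$ apart.

For small $c$, Lemma 1 gives $N\operatorname{Hel}^2(\mathbb P_A,\mathbb P_{A^\theta})\le\frac14\log n$. By S.1, the two error probabilities of any test sum to at least $\frac12n^{-1/2}$. So on one of the two instances, the estimation error is at least $\|\theta\|/6$ with probability at least $\frac14n^{-1/2}>1/n$.

Taking the larger of the two lower bounds completes the proof. Neither used an upper limit on $N$. ∎

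**Proof of Theorem 2.** Use Construction II with $A^{(0)}=A$. We have $d\le k^2/n\le16d$, so $2\gamma\sqrt d\le\epsilon_0$. Lemmas 2 and 4 give the bound on $\hat A$ with probability at least $0.3$.

Given $\hat X$, let $Y=A^*X^*$, and let $\hat A$ minimize $\|Y-\hat A\hat X\|_F$ subject to $\|\hat A\|\le2$. Since $A^*$ is feasible,
$$\|(\hat A-A^*)X^*\|_F\le\|\hat A(X^*-\hat X)\|_F+\|\hat A\hat X-Y\|_F\le4\|\hat X-X^*\|_F.$$
We have $\mathbf E[x^*x^{*\top}]=\operatorname{diag}(q_i)$ and $\|x^*\|^2\le2k$. By S.5, $X^*X^{*\top}\succeq\frac{Nk}{2Lm}I$ except with probability $me^{-N/(16Lm)}\le0.05$. On this event,
$$\frac{\|\hat X-X^*\|_F^2}{Nk}\ge\frac1{32L}\cdot\frac{\|\hat A-A^*\|_F^2}m.$$
Now apply the dictionary bound to this $\hat A$. ∎

## C Appendix: Proof of Lemmas

### Proof of Lemma 1

The support is observed and has the same law under both dictionaries. So the squared Hellinger distance is the average of its conditional values given $S$. These vanish when $i\notin S$.

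Fix $S\ni i$. We have
$$A_i'-A_i=\frac{\|a\|-\|a+u\|}{\|a+u\|}A_i+\frac u{\|a+u\|}.$$
By Definition 3, this equals $A_Sv$ for some $v$ with
$$\|v\|\le2\|u\|\big(1+\sqrt{\rho m/k}\big)\le4\sqrt{\rho m/k}\,\|u\|.$$
We show that the conditional Hellinger distance is at most $24\|v\|$. This is trivial if $\|v\|>1/2$, so assume $\|v\|\le1/2$.

Write $x=x_S^*$ and $x'=x+x_iv$. Then $A_S'x=A_Sx'$. Each coordinate moves by at most $0.625<0.7$, so $\operatorname{sign}(x')=\operatorname{sign}(x)$. The two observations are thus the same function of $x$ and of $x'$, respectively. By S.1, it suffices to compare the laws of $x$ and $x'$.

The function $\psi=\sqrt f$ is Lipschitz, with $\|\psi'\|_2=2\pi$. Hence shifting one coordinate by $\eta$ changes its law by at most $2\pi|\eta|$ in Hellinger distance. Let $x''=x+x_i(v-v_ie_i)$. Conditioning on $x_i$ and using subadditivity over products,
$$\operatorname{Hel}^2(x,x'')\le4\pi^2\|v\|^2\,\mathbf Ex_i^2\le49\|v\|^2.$$

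Let $\Sigma$ multiply coordinate $i$ by $1+v_i$, so that $x'=\Sigma x''$. The curve $\eta\mapsto e^{\eta/2}\psi(e^\eta\,\cdot)$ in $L^2$ has constant speed $\|\psi/2+t\psi'\|_2\le8.5$. Thus $\operatorname{Hel}(x,\Sigma x)\le8.5|\log(1+v_i)|\le17\|v\|$, and
$$\operatorname{Hel}(x,x')\le\operatorname{Hel}(x,\Sigma x)+\operatorname{Hel}(\Sigma x,\Sigma x'')\le24\|v\|.$$

Averaging over $S$ gives
$$\operatorname{Hel}^2(\mathbb P_A,\mathbb P_{A'})\le\frac{Lk}m\cdot24^2\cdot16\rho\,\frac mk\,\|u\|^2\le10^4L\rho\|u\|^2.\qquad∎$$

### Proof of Lemma 2

Let $\omega\in\mathcal G$, and let $\omega'$ differ from it in one coordinate. Apply Lemma 1 with $\|u\|=2\gamma$. By S.1, the total variation distance between the two $N$-sample laws is at most $200\gamma\sqrt{L\rho N}\le0.01$.

Draw $\omega$ uniformly, and let $\hat\omega$ minimize $\|\hat A_{\mathcal I}-A_{\mathcal I}^{\hat\omega}\|_F$. For each coordinate, the total variation distance caused by flipping it averages at most $0.02$. So $\hat\omega$ is wrong in that coordinate with probability at least $(1-0.02)/2=0.49$.

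The fraction of wrong coordinates is therefore at least $1/4$ with probability at least $(0.49-0.25)/0.75=0.32$. Discarding the patterns outside $\mathcal G$, we find an $\omega\in\mathcal G$ for which this probability is at least $0.31$.

On that event, Claim 1 gives
$$\|A_{\mathcal I}^{\hat\omega}-A_{\mathcal I}^\omega\|_F^2\ge\frac19\cdot4\gamma^2\cdot\frac{d|\mathcal I|}4.$$
By the choice of $\hat\omega$, we have $\|\hat A_{\mathcal I}-A_{\mathcal I}^\omega\|_F\ge\frac12\|A_{\mathcal I}^{\hat\omega}-A_{\mathcal I}^\omega\|_F$. ∎

### Proof of Lemma 3

**Sizes.** The hypotheses give $kM^2\le1/4$, $M\le1/4$ and $9\le k\le n/4$. If $D\ge2$, then $D\le\kappa^2/16\le k/64$. Since $k-D\le Db\le k-1$, in all cases
$$\frac{5k}6\le Db\le k-1,\qquad 4\le\frac nk\le h\le\frac{3n}{2k}.\tag{6}$$
By the definition of $h$, each group has size at most $b$, and the smallest size satisfies $b_0>b-b/h-1$. We claim that
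$$b_0\sqrt D\ge1+1/M.\tag{7}$$

If $D=1$, then $b=k-1\ge1/M+4$ and $b/h\le b^2/(n-1)$. The function $t-t^2/(n-1)$ increases on $[0,(n-1)/2]$. Also $(1/M+4)^2\le(\sqrt n+4)^2\le2(n-1)$ for $n\ge100$. Hence $b_0>(1/M+4)-2-1$, which gives (7).

If $D\ge2$, then $b\ge63$ and $b_0>3b/4-1\ge2b/3$. So
$$b_0\sqrt D\ge\frac23\cdot\frac{Db}{\sqrt D}\ge\frac23\cdot\frac{5k}6\cdot\frac4{kM}=\frac{20}{9M}\ge1+\frac1M.$$

**Support law.** Blocks have size at most $k-1$, so $|S|\le k$. We have $q_n=k/n$ and, for $j<n$,
$$q_{nj}=\frac k{nh},\qquad q_j=\frac k{nh}+\Big(1-\frac kn\Big)\frac k{n-1}.$$
By (6), $q_{nj}$ lies in $[\frac23,1]\cdot k^2/n^2$ and $q_j$ lies in $[\frac34,\frac54]\cdot k/n$.

For distinct $j,j'<n$, the uniform part of the law contributes $(1-\frac kn)\frac{k(k-1)}{(n-1)(n-2)}$ to $q_{jj'}$. This lies in $[\frac58,1]\cdot k^2/n^2$. The blocks contribute at most $k/(nh)\le k^2/n^2$. So $L=2$ suffices.

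**Dictionary.** By (3) and (7), each entry of $G-I$ has magnitude at most
$$\tau:=\frac1{b_0\sqrt D}\le\frac M{1+M}\le\frac13.$$
The columns of $G^{1/2}$ have squared norms in $[1-\tau,1+\tau]$. After normalization, their inner products have magnitude at most $\tau/(1-\tau)\le M$, and $\|A\|^2\le2/(1-\tau)\le3$.

For $\theta\perp e_n$, we have $\|A_n^\theta-e_n\|\le\|\theta\|$ and $|\langle A_n^\theta,A_j\rangle|\le|\langle\theta,A_j\rangle|$. Since $\sqrt3+1/4<2$ and $n^{-1/2}\le M$, part 2 follows.

**Hidden subspace.** Let $Z=\{z:H_Dz=z\}$. Its dimension $d=\lceil D/2\rceil$ satisfies the stated bounds, because $\kappa^2/32<D\le\kappa^2$. For $z\in Z$ and $w\in\mathbb R^h$, equation (3) gives
$$GE(w\otimes z)=\frac{\mathbf 1^\top w}h\,E(\mathbf 1\otimes z).$$
Taking $w=e_\beta-e_{\beta'}$ shows that
$$u(z):=G^{1/2}E(e_\beta\otimes z)$$
does not depend on $\beta$. Taking $w=e_\beta$ shows that $\|u(z)\|^2=\|z\|^2/h$. Let $U=\{u(z):z\in Z\}$.

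For every $\beta$, the vector $E(e_\beta\otimes z)$ is supported on block $\beta$ and has norm $\|z\|$. So $u(z)$ is a combination of the normalized atoms of that block, with squared coefficient norm at most
$$(1+\tau)\|z\|^2\le\tfrac43h\|u(z)\|^2\le2\,\frac nk\,\|u(z)\|^2.$$
Every support containing $n$ contains a block. This proves part 1.

**Independence.** If $\kappa^2<32$, then $D=1$ and $\ker G=\{Ew:\mathbf 1^\top w=0\}$. A non-zero vector in this kernel is non-zero on at least two whole blocks. Its support has size at least $2b_0>\frac32(k-1)-2\ge k$. Column $n$ belongs to no dependence, since it alone has a non-zero last coordinate. This proves part 3. ∎

### Proof of Lemma 4

**Support law.** An index belongs to $S(t,t')$ with probability $1/s$. Distinct polynomials $\pi_i$ and $\pi_j$ agree at no more than $r$ points, so a pair belongs to it with probability at most $r/s^2$. The independent uniform set contains an index with probability $1/s$, and a pair with probability between $1/(2s^2)$ and $1/s^2$. Hence
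$$\frac1s\le q_i\le\frac2s,\qquad\frac1{2s^2}\le q_{ij}\le\frac{r+3}{s^2}.$$
Since $k/m=2/s$, the value $L=4r$ suffices.

**Dictionary.** The inner product $\langle\Gamma_i,\Gamma_j\rangle$ is the number of agreements of $\pi_i$ and $\pi_j$, minus one. For two indices with the same $l$, it equals $s-1$ if they coincide, $-1$ if only their intercepts differ, and $0$ if their slopes differ. By (4), the atoms with a given $l$ are therefore orthonormal.

It follows that the atoms with $l\le d$ form an orthonormal system, as do those with $l>d$. Thus $\|A\|\le\sqrt2$. Between the two systems,
$$|\langle A_i,A_j\rangle|\le\frac{r-1}{s\sqrt d}\le\frac{1.07(r-1)}{\sqrt n}.$$

**Hidden subspace.** Fix a point $(t,t')$ and a value of $l$. The set $S(t,t')$ contains exactly one index $(l,\alpha,\beta)$ for each slope $\alpha$. The corresponding $s$ graphs all pass through $(t,t')$, and they cover each point off its vertical line exactly once. So the sum of their vectors $\Gamma_i$ does not depend on $l$.

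Let $z\in\mathbb R^{2d}$ satisfy $\sum_lz_lw_l=0$. Give coefficient $z_l$ to each atom of $S(t,t')$ with first index $l$. The first components in (4) cancel, leaving
$$u(z)=s^{-1/2}\Big(0,\ \sum_{l,\alpha}z_l\,e_{(l,\alpha)}\Big).$$
This vector does not depend on $(t,t')$ and has norm $\|z\|$. The coefficient vector has norm $\sqrt s\,\|z\|$.

Let $U$ be the $d$-dimensional space of these vectors. For each $S_0=S(t,t')$, we have obtained a linear map $R:U\to\mathbb R^{S_0}$ with
$$A_{S_0}R=\mathrm{id}_U,\qquad\|R\|=\sqrt s.\tag{8}$$
Also $\langle A_i,u(z)\rangle=z_l/s$, so $\|\Pi_UA_i\|\le1/s$.

**Perturbation.** Let $\omega$ be uniform, and put $\Theta=[\theta_1,\dots,\theta_m]$. Its columns have norm $\gamma\sqrt d\le0.01$. We consider two events.

First, in the basis of $U$, the matrix $\Theta_{S_0}/\gamma$ is a $d\times2ds$ matrix of independent signs. Apply S.4 and a union bound over the $s^2$ points. Except with probability $2s^2e^{-2ds}\le0.005$,
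$$\|\Theta_{S_0}\|\le K\gamma\sqrt{m/s}\le\frac1{2\sqrt s}\quad\text{for all }S_0=S(t,t').\tag{9}$$
The last inequality uses $m\le2N$ and the smallness of $c$.

Second, for $i\ne j$, the vector $\theta_i$ is independent of $A_j+\theta_j$. Since $\gamma^2\le c^2/(n\log n)$, Hoeffding's inequality and a union bound show that, except with probability $0.005$,
$$|\langle\theta_i,A_j+\theta_j\rangle|\le\frac1{2\sqrt n},\qquad|\langle A_i,\theta_j\rangle|\le\frac1{2\sqrt n}\quad\text{for all }i\ne j.\tag{10}$$

Assume (9) and (10). By (10), inner products between distinct columns of $A^\omega$ have magnitude at most
$$\frac{1.07(r-1)+1}{0.99^2\sqrt n}\le\frac{2r}{\sqrt n}.$$
The $s$ sets $S(0,t')$ partition $[m]$, so (9) gives $\|\Theta\|^2\le s\cdot\frac1{4s}$. Hence $\|A^\omega\|\le(\sqrt2+\frac12)/0.99<2$ and $\|A^\omega-A\|<1$. Each column moves by at most $2\|\theta_i\|$. This proves part 2.

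By (8), the map $(A+\Theta)_{S_0}R=\mathrm{id}_U+\Theta_{S_0}R$ sends $U$ into $U$. By (9), it has an inverse of norm at most 2. After normalizing columns, each $u\in U$ therefore equals $A_{S_0}^\omega v$ with
$$\|v\|^2\le(2\cdot1.01)^2s\|u\|^2\le9\,\frac mk\,\|u\|^2.$$
Every support contains some $S_0$. This proves part 1. ∎

### Proof of Lemma 5

We choose $c$ small and then $K_1$ large. The constants $K$ below depend on neither. Write $S_j$ for the true support of sample $j$, and $x_{ji}$ for its $i$-th coefficient.

**Signed supports.** For a sample with support $S$, we have $\langle A_i,y\rangle-x_i^*=\langle g,x_S^*\rangle$, where
$$g=A_S^{*\top}(A_i-A_i^*)+\big(A_S^{*\top}A_i^*-e_i\mathbf 1_{i\in S}\big).$$
Here $\|g\|\le B\epsilon+M\sqrt k\le(Bc+\sqrt c)/\sqrt\ell$. By the sub-Gaussian tail bound, except with probability $2mpe^{-\ell}$,
$$|\langle A_i,y_{(j)}\rangle-x_{ji}|\le C/100\quad\text{for all }i,j.\tag{11}$$
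On this event, all supports and signs are recovered. In the probability estimates below, we define $Q_j$ from the true support and do not condition on (11).

**Decomposition.** Fix $i$. Put $P=P_i$ and $v=PA_i^*$, so that $\|v\|\le\epsilon$. Let $W=\{j:i\in S_j\}$ and $\mathcal X=\sum_{j\in W}|x_{ji}|\ge C|W|$. By the Chernoff bound, except with probability $e^{-\ell}$,
$$|W|\ge\frac{pk}{2Lm}\ge\frac{K_1\ell}{2L}.\tag{12}$$
For $j\in W$, define
$$F_j=PQ_jPA^*_{S_j\setminus\{i\}},\qquad\xi_j=\operatorname{sign}(x_{ji})\,(x_{jl})_{l\in S_j\setminus\{i\}}.$$
On (11), the denominator of $\Delta_i$ is within $0.01\mathcal X$ of $\mathcal X$. Its numerator equals
$$\mathcal Xv-\sum_{j\in W}|x_{ji}|\,P(I-Q_j)v+\sum_{j\in W}F_j\xi_j.\tag{13}$$

**The second term.** By the definition of $Q_j$, we have $I-Q_j\preceq A_{S_j}A_{S_j}^\top/\lambda$. Since $v\perp A_i$,
$$\mathbf E\big[\|(I-Q_j)v\|^2\mid i\in S_j\big]\le\frac1\lambda\sum_{l\ne i}\frac{q_{il}}{q_i}\langle A_l,v\rangle^2\le\frac{9B^2L^2k}{\lambda m}\epsilon^2=\Big(\frac{C\epsilon}{200}\Big)^2.$$
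Condition on a set $W$ satisfying (12). The samples in $W$ are independent. The variables $\|(I-Q_j)v\|^2$ lie in $[0,\epsilon^2]$, and the variables $x_{ji}^2$ are sub-exponential with mean one. By Hoeffding's and Bernstein's inequalities, except with probability $2e^{-\ell}$,
$$\sum_{j\in W}\|(I-Q_j)v\|^2\le2|W|\Big(\frac{C\epsilon}{200}\Big)^2,\qquad\sum_{j\in W}x_{ji}^2\le2|W|.$$
By Cauchy–Schwarz, the second term of (13) has norm at most $C|W|\epsilon/100\le0.01\mathcal X\epsilon$.

**The third term.** Condition on all supports. The vectors $\xi_j$ are independent, and they have mean zero by pairwise independence of the entries. Multiplication by a sign does not change the magnitude of a linear form. So, by S.2, their concatenation is a sub-Gaussian vector with parameter $K$.

Let $F=[F_j]_{j\in W}$. Then $\|F\|_F^2=\sum_j\|F_j\|_F^2$ and $\|F\|^2\le\sum_j\|F_j\|^2$. By Claim 2 and S.2, except with probability $e^{-\ell}$,
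$$\Big\|\sum_{j\in W}F_j\xi_j\Big\|\le K\big(\|F\|_F+\sqrt\ell\,\|F\|\big)\le K\sqrt{|W|\,(\lambda\nu+\ell k\epsilon^2)}.$$
By (12) and $\lambda\le Kk/m$, this is at most
$$\mathcal X\big(K\sqrt{\nu/p}+K\epsilon\sqrt{m\ell/p}\big)\le\mathcal X\big(K\sqrt{\nu/p}+0.01\epsilon\big).$$

**The new iterate.** The total failure probability, over all columns, is at most $(2mp+4m)e^{-\ell}\le6mpe^{-\ell}$. Otherwise the preceding bounds give
$$\|\Delta_i-v\|\le\frac{0.03\epsilon+K\sqrt{\nu/p}}{0.99}.$$
Also $\|A_i+v-A_i^*\|=1-\langle A_i,A_i^*\rangle\le\epsilon^2/2$. For small $c$, it follows that
$$\eta:=\max_i\|\tilde A_i-A_i^*\|\le\epsilon/8+K\sqrt{\nu/p}.$$
Since $A^*$ is feasible in the projection step, $\bar A$ has column error at most $2\eta$. After normalization the error is at most $4\eta$.

Finally, $\nu\le k+\ell\le2m$, so $\sqrt{\nu/p}\le\sqrt{2/(K_1\ell)}$. For large $K_1$, the bound on $4\eta$ is therefore at most $c/\sqrt\ell$. The normalized matrix has norm at most $B/(1-2\eta)\le3B$. ∎

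## D Appendix: Proofs of Intermediate Results

**Claim 1 (Normalization preserves separation).** *Let $a$ be a unit vector with $\|\Pi_Ua\|\le1/2$, and let $\theta,\theta'\in U$ have norm at most $1/2$. Then the normalizations of $a+\theta$ and $a+\theta'$ are at least $\|\theta-\theta'\|/3$ apart.*

*Proof.* Assume $\theta\neq\theta'$, and let $\varphi$ be the angle between the two vectors. The line through them lies in $a+U$, so its distance from the origin is at least $\sqrt3/2$. Computing in two ways the area of the triangle they form with the origin gives
$$\|a+\theta\|\,\|a+\theta'\|\sin\varphi\ge\tfrac{\sqrt3}2\|\theta-\theta'\|.$$
Both norms on the left are at most $3/2$. The distance between the normalized vectors is at least $\sin\varphi$, and $\frac{\sqrt3}2\cdot\frac49>\frac13$. ∎

**Claim 2 (Size of the truncated interference).** *In the proof of Lemma 5,*
$$\|F_j\|_F^2\le K(\lambda d^*+k\epsilon^2),\qquad\|F_j\|^2\le K(\lambda\min\{d^*,1\}+k\epsilon^2).$$

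*Proof.* Write $S=S_j$ and $Q=Q_j$. We have $\|A_S-A_S^*\|_F\le\sqrt k\,\epsilon$ and
$$QPA_S^*=QA_S+Q(A_S^*-A_S)-(QA_i)(A_i^\top A_S^*).$$
The last term has rank one. Since $i\in S$, its norm is at most $B\|QA_S\|$. Hence, in either the Frobenius or the spectral norm,
$$\|F_j\|_\bullet\le(1+B)\|QA_S\|_\bullet+\sqrt k\,\epsilon.$$

Let $\sigma_a$ and $\sigma_a^*$ be the ordered singular values of $A_S$ and $A_S^*$. The non-zero singular values of $QA_S$ are the non-zero $\sigma_a\le\sqrt\lambda$. At most $d^*$ of these indices have $\sigma_a^*<2\sqrt\lambda$. For each of the others, $\sigma_a\le\sigma_a^*-\sigma_a$, so by S.3 their squares sum to at most $k\epsilon^2$. Thus
$$\|QA_S\|_F^2\le\lambda d^*+k\epsilon^2,\qquad\|QA_S\|^2\le\lambda\min\{d^*,1\}+k\epsilon^2.\qquad∎$$

## E Appendix: Standard Results

Besides the scalar inequalities of Chernoff, Hoeffding and Bernstein (Vershynin, 2018, Chapter 2), we use the following.

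**S.1 (Hellinger distance; see Tsybakov, 2009, Section 2.4).** $\operatorname{Hel}$ is a metric, bounded by $\sqrt2$, that dominates total variation. It does not increase under measurable maps, and its square is subadditive over products. The two error probabilities of any test between $P^{\otimes N}$ and $Q^{\otimes N}$ sum to at least $\frac12(1-\operatorname{Hel}^2(P,Q)/2)^{2N}$. If $\operatorname{Hel}(P,Q)\le1$, this is at least $\frac12e^{-2N\operatorname{Hel}^2(P,Q)}$.

**S.2 (Sub-Gaussian vectors).** Suppose that $Z$ is centered and $\Pr[|Z|>t]\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$. Then $\mathbf Ee^{aZ}\le e^{K\sigma^2a^2}$ for all $a$, with $K$ absolute (Vershynin, 2018, Proposition 2.5.2).

Suppose that $\mathbf Ee^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$, and let $F$ be a fixed matrix. Then $\|F\xi\|\le\sigma(\|F\|_F+\sqrt{2t}\,\|F\|)$ with probability at least $1-e^{-t}$ (Hsu et al., 2012).

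**S.3 (Mirsky, 1960).** For matrices $X$ and $Y$ of the same size, the ordered singular values satisfy $\sum_a(\sigma_a(X)-\sigma_a(Y))^2\le\|X-Y\|_F^2$.

**S.4 (Vershynin, 2018, Theorem 4.4.5).** An $a\times b$ matrix of independent uniform signs has norm at most $K(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$, with $K$ absolute.

**S.5 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** Let $Z_j$ be independent positive semidefinite $m\times m$ matrices of norm at most $R$, with $\sum_j\mathbf EZ_j\succeq aI$. Then $\sum_jZ_j\succeq(a/2)I$ with probability at least $1-me^{-a/(8R)}$.
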